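\documentclass[journal,letterpaper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Graph}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\bm{1}_n}
\newcommand{\dmax}{d_{\max}}
\newcommand{\dcc}{d_{\mathrm{cc}}}
\newcommand{\cohes}{\Delta_{\Graph}(\gamma)}
\newcommand{\cell}{\Gamma(\bm{u},\gamma)}
\newcommand{\cons}{{2,\Pi_n}}
\newcommand{\edges}{\sum_{\{i,j\}}}

\begin{document}

\title{Short Proofs of Local Semicontraction and At Most Uniqueness
in Kuramoto-Sakaguchi Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the Kuramoto-Sakaguchi model on a connected,
undirected, positively weighted graph, with frustration in $[0,\pi/2]$.
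Delabays and Bullo proved that the model is semicontracting where phase
differences along edges stay below an explicit threshold, and that this
region holds at most one synchronous state per winding cell, up to
symmetry. We prove both theorems, with the same threshold, in a few lines
each. The first is one scalar inequality summed over the edges. The second
is Rolle's theorem on a segment. Neither eigenvalue comparison theorems nor
a reduced model are needed. The same computations extend semicontraction to
a threshold that is never smaller, and at most uniqueness to all couplings
that are strictly increasing on the allowed range of phase differences.
\end{abstract}

\section{Introduction}
Coupled oscillators with different natural frequencies can lock to a common
rhythm, and one network can often do so in several ways. The
\emph{Kuramoto-Sakaguchi model}~\cite{Sak88} is a standard setting for this
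multistability. Its phase lag makes the Jacobian nonsymmetric, which rules
out the energy arguments that work for the Kuramoto model.

Jafarpour, Huang, Smith, and Bullo~\cite{Jaf22} sorted synchronous states
into \emph{winding cells}. For odd couplings that are monotone on the
allowed phase differences, they showed that a cell holds at most one such
state. Delabays, Jafarpour, and Bullo~\cite{Del22} treated increasing
couplings with a small even part. Delabays and Bullo~\cite{DB23} then
brought in \emph{semicontraction}~\cite{Jaf22b}, the version of contraction
theory~\cite{LS98} in which distances are measured by a seminorm. For a
connected undirected graph with algebraic connectivity $\lambda_2$ and
maximal degree $\dmax$, and a frustration $\varphi\in[0,\pi/2]$, they
introduced the angle
\begin{align}\label{eq:gbar}
 \bar\gamma=\arctan\frac{\lambda_2}{\dmax\tan\varphi}\,,
\end{align}
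which we read as $\pi/2$ for $\varphi=0$ and as $0$ for $\varphi=\pi/2$.
Their two main theorems concern the states whose phase differences along
edges are at most some $\gamma<\bar\gamma$. On this set the model is
semicontracting~\cite[Thm.~3]{DB23}, and each winding cell holds at most
one synchronous state up to symmetry~\cite[Thm.~4]{DB23}. We know of no
other proofs of these results at this strength.

Here we give shorter, self-contained proofs of both
(Theorems~\ref{thm:semi} and~\ref{thm:amu}). For semicontraction, the
original argument combines two matrix lemmas, which rest on the theorems of
Gershgorin and Weyl and on eigenvalue interlacing. We replace them by the
inequality $|p^2-q^2|\le p^2+q^2$, used once per edge. For uniqueness, the
original argument imports a polytopic representation of the winding cells,
derives reduced dynamics on the polytope, proves that they contract, and
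invokes a result on contracting systems. We use instead one real function
of one real variable. The only spectral input to either proof is the
Rayleigh inequality for $\lambda_2$.

Sections~\ref{sec:model} and~\ref{sec:def} fix the definitions, and
Secs.~\ref{sec:semi} and~\ref{sec:amu} contain the two complete proofs. The
Appendix, on which these proofs do not depend, records two extensions.

\section{The Kuramoto-Sakaguchi model on weighted graphs}\label{sec:model}
Throughout, $\Graph$ is a connected undirected graph with $n\ge2$ vertices
and $m$ edges. The weights $a_{ij}=a_{ji}$ are positive on edges and zero
elsewhere. The degrees are $d_i=\sum_j a_{ij}$, and $\dmax=\max_i d_i$. We
write $\edges$ for a sum in which each edge appears once, and $\|\cdot\|$
for the Euclidean norm. Let $\lambda_2>0$ be the second smallest eigenvalue
of the Laplacian $L_\Graph$, and let $\one$ be the all-ones vector. Every
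$\bm v\perp\one$ satisfies
\begin{align}
 \edges a_{ij}(v_i-v_j)^2&=\bm v^\top L_\Graph\bm v
   \ge\lambda_2\|\bm v\|^2,\label{eq:ray}\\
 \edges a_{ij}(v_i^2+v_j^2)&=\sum_i d_iv_i^2
   \le\dmax\|\bm v\|^2.\label{eq:deg}
\end{align}

Orient the edges arbitrarily. The incidence matrix $B\in\R^{n\times m}$ is
given by $(B^\top\bm v)_{(i,j)}=v_i-v_j$. The \emph{signed vector} of a
cycle has entry $+1$ on the edges it traverses forward, $-1$ on those it
traverses backward, and $0$ elsewhere. A \emph{cycle basis} is a family of
cycles whose signed vectors form a basis of $\ker B$.

\subsection{The model}
For natural frequencies $\omega_i\in\R$ and a frustration
$\varphi\in[0,\pi/2]$, the model is $\dot{\bm x}=f(\bm x)$ on $\R^n$, with
\begin{align}\label{eq:ks}
 f_i(\bm x)=\omega_i-\sum_j a_{ij}
   \left[\sin(x_i-x_j-\varphi)+\sin\varphi\right].
\end{align}
A state $\bm x$ is \emph{synchronous} if $f(\bm x)$ is a multiple of
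$\one$. Two states are \emph{equivalent} if their difference lies in
$\R\one+2\pi\Z^n$. The vector field takes the same value at equivalent
states.

\subsection{Cohesive sets and winding cells}
These notions come from Ref.~\cite{Jaf22}. Let $\dcc(x_i,x_j)$ be the
representative of $x_i-x_j$ modulo $2\pi$ in $[-\pi,\pi)$.

{\bf Cohesive sets.}
The set $\cohes$ consists of the states with $|\dcc(x_i,x_j)|\le\gamma$ on
every edge.

{\bf Winding cells.}
The \emph{winding number} of $\bm x$ on a cycle
$\sigma=(i_0,\dots,i_\ell=i_0)$ is
\begin{align}\label{eq:wind}
 q_\sigma(\bm x)=\frac1{2\pi}\sum_{k=1}^{\ell}\dcc(x_{i_{k-1}},x_{i_k})\,.
\end{align}
Fix a cycle basis $\Sigma$.\footnote{Ref.~\cite{DB23} speaks of a
collection of cycles, but its proof relies on the setting of
Ref.~\cite{Jaf22}, where $\Sigma$ is a basis. An arbitrary collection would
not do. On a unit-weight ring with $n\ge5$, $\varphi=0$, and equal
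$\omega_i$, the states $x_i=0$ and $x_i=2\pi i/n$ are synchronous and
$2\pi/n$-cohesive, and the empty collection does not separate them.}
For $\bm u\in\Z^\Sigma$, the \emph{cohesive winding cell} $\cell$ consists
of the $\bm x\in\cohes$ with $q_\sigma(\bm x)=u_\sigma$ for all
$\sigma\in\Sigma$.

\section{Semicontraction in the consensus seminorm}\label{sec:def}
Let $\Pi_n$ be the orthogonal projection onto $\one^\perp$, and let $S$ be
the unit sphere of $\one^\perp$. The \emph{$(\ell_2,\Pi_n)$ consensus
seminorm} of $\bm x$ is $\|\Pi_n\bm x\|$. The associated matrix seminorm
and \emph{logarithmic seminorm}~\cite{Jaf22b} are
\begin{align*}
 \|A\|_\cons&=\max_{\bm v\in S}\|\Pi_nA\bm v\|\,,\\
 \mu_\cons(A)&=\lim_{h\to0^+}\frac{\|I_n+hA\|_\cons-1}{h}\,.
\end{align*}
Since $\|\Pi_n(\bm v+hA\bm v)\|=1+h\,\bm v^\top A\bm v+O(h^2)$ uniformly on
$S$, we have the familiar formula
$\mu_\cons(A)=\max_{\bm v\in S}\bm v^\top A\bm v$.

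The system is \emph{strongly infinitesimally semicontracting} on a set,
with rate $c>0$, if $\mu_\cons(Df(\bm x))\le-c$ at each point $\bm x$ of
the set. By the formula above, this inequality reads
\begin{align}\label{eq:goal}
 -\bm v^\top Df(\bm x)\bm v\ge c\|\bm v\|^2
 \quad\text{for all }\bm v\perp\one\,.
\end{align}

\section{Infinitesimal semicontraction in the cohesive set}\label{sec:semi}
With $\theta_{ij}=x_i-x_j$, differentiation of Eq.~\eqref{eq:ks} gives
\begin{align}\label{eq:form}
 -\bm v^\top Df(\bm x)\bm v
 =\sum_{i,j=1}^n a_{ij}\cos(\theta_{ij}-\varphi)\,v_i(v_i-v_j)\,.
\end{align}
We bound this sum one edge at a time.

\begin{theorem}[Local strong semicontraction {\cite[Thm.~3]{DB23}}]
\label{thm:semi}
Let $\Graph$ be connected, undirected, and positively weighted, let
$\varphi\in[0,\pi/2]$, and let $0<\gamma<\bar\gamma$. Then the
model~\eqref{eq:ks} is strongly infinitesimally semicontracting on $\cohes$
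in the consensus seminorm, with rate
\begin{align}\label{eq:rate}
 c=\lambda_2\cos\varphi\cos\gamma-\dmax\sin\varphi\sin\gamma>0\,.
\end{align}
\end{theorem}

\begin{proof}
Let $\bm x\in\cohes$ and $\bm v\perp\one$. The two terms of
Eq.~\eqref{eq:form} that belong to an edge $\{i,j\}$ add up to $a_{ij}$
times
\begin{align}
 &(v_i-v_j)\left[v_i\cos(\theta_{ij}-\varphi)
     -v_j\cos(\theta_{ij}+\varphi)\right]\notag\\
 &=\cos\varphi\cos\theta_{ij}\,(v_i-v_j)^2
     +\sin\varphi\sin\theta_{ij}\,(v_i^2-v_j^2)\label{eq:edge}\\
 &\ge\cos\varphi\cos\gamma\,(v_i-v_j)^2
     -\sin\varphi\sin\gamma\,(v_i^2+v_j^2)\,,\notag
\end{align}
because $\cos\theta_{ij}\ge\cos\gamma$ and
$|\sin\theta_{ij}|\le\sin\gamma$. Summing over the edges and using
Eqs.~\eqref{eq:ray} and~\eqref{eq:deg} gives Eq.~\eqref{eq:goal}. By
Eq.~\eqref{eq:gbar}, $\gamma<\bar\gamma$ gives $c>0$.
\end{proof}

The rate~\eqref{eq:rate} is exactly the one obtained by adding the bounds
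of~\cite[Lemmas~1 and~2]{DB23}, so nothing is lost. The two terms of
Eq.~\eqref{eq:edge} are the scalar counterparts of the odd and even
Jacobians in those lemmas, and that decomposition is due to Delabays and
Bullo. The saving is that we never locate an eigenvalue of a
state-dependent matrix. The state disappears on each edge separately,
before the graph spectrum enters. Moreover, both terms are evaluated at the
same $\bm v$ instead of being maximized separately.
Appendix~\ref{app:larger} uses this to improve the threshold.

\section{At most uniqueness of synchronous states}\label{sec:amu}
A cohesive winding cell is not convex in $\R^n$. However, from any of its
points, a straight segment of cohesive states leads to an equivalent copy
of any other. This is all the geometry that uniqueness requires.

\begin{theorem}[At most uniqueness {\cite[Thm.~4]{DB23}}]\label{thm:amu}
Under the assumptions of Theorem~\ref{thm:semi}, let $\Sigma$ be a cycle
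basis and $\bm u\in\Z^\Sigma$. Then any two synchronous states
$\bm x,\bm y\in\cell$ of the model~\eqref{eq:ks} are equivalent, i.e., they
differ by a common phase shift and by integer multiples of $2\pi$.
\end{theorem}

\begin{proof}
On the edges, put $\alpha_{ij}=\dcc(x_i,x_j)$ and
$\beta_{ij}=\dcc(y_i,y_j)$. Both are antisymmetric in $i,j$, since
$\gamma<\pi$. Equality of the winding numbers says that
$\bm\beta-\bm\alpha\in\R^m$ is orthogonal to a basis of $\ker B$. It
therefore equals $B^\top\bm v$ for some $\bm v$, that is,
\begin{align}\label{eq:pot}
 \beta_{ij}-\alpha_{ij}=v_i-v_j\quad\text{on every edge.}
\end{align}
Subtracting its mean, we may take $\bm v\perp\one$.

Modulo $2\pi$, the edge differences of $\bm x+t\bm v$ are
$(1-t)\alpha_{ij}+t\beta_{ij}$. Hence $\bm x+t\bm v\in\cohes$ for
$t\in[0,1]$. At $t=1$ they are those of $\bm y$, so $\bm x+\bm v$ is
equivalent to $\bm y$ because $\Graph$ is connected.

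The function $g(t)=\bm v^\top f(\bm x+t\bm v)$ vanishes at $0$ and $1$,
since $f(\bm x)$ and $f(\bm y)$ are multiples of $\one$. By Rolle's theorem
and Theorem~\ref{thm:semi}, some $t\in(0,1)$ satisfies
\begin{align*}
 0=g'(t)=\bm v^\top Df(\bm x+t\bm v)\bm v\le-c\|\bm v\|^2.
\end{align*}
Thus $\bm v=\bm 0$, and $\bm x$ is equivalent to $\bm y$.
\end{proof}

The two synchronous frequencies were not assumed to be equal. This proof
takes the place of both appendices of Ref.~\cite{DB23}, together with the
external results they invoke. Equation~\eqref{eq:pot} is the linear fact
behind the polytopic representation of~\cite[Thm.~3.6]{Jaf22}. Because we
compare two states instead of parametrizing a whole cell, the winding
vector cancels, and no coordinates or reduced vector field have to be
built. The last step is the classical argument that a map with definite
Jacobian is injective on a convex set (see, e.g., Ref.~\cite{GN65}).

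\section{Conclusion}
Below the threshold $\bar\gamma$, the two theorems of Delabays and Bullo
follow from one identity on an edge and one derivative along a segment. The
edge identity also explains the form of the threshold. The stabilizing term
involves differences across edges and is controlled by $\lambda_2$, while
the frustration term involves values at vertices and is controlled by
$\dmax$. As in Ref.~\cite{DB23}, nothing is asserted about the existence of
a synchronous state in a given cell, or about forward invariance of the
cell.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{A larger semicontracting domain}\label{app:larger}
The factor $v_i^2-v_j^2$ in Eq.~\eqref{eq:edge} can also be handled by the
Cauchy-Schwarz step from the proof of the discrete Cheeger inequality. We
borrow it in the form used by Mohar~\cite{Moh89}.

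\begin{proposition}[Improved threshold]\label{prop:larger}
Let $\Graph$ and $\Sigma$ be as in Sec.~\ref{sec:model}, let
$\varphi,\gamma\in[0,\pi/2]$, and put $\kappa=\sqrt{2\dmax/\lambda_2-1}$.
Suppose that
\begin{align*}
 b:=\cos\varphi\cos\gamma-\kappa\sin\varphi\sin\gamma>0\,.
\end{align*}
Then the model~\eqref{eq:ks} is strongly infinitesimally semicontracting on
$\cohes$ in the consensus seminorm, with rate $\lambda_2b$, and any two
synchronous states in the same cell $\cell$ are equivalent.
\end{proposition}

\begin{proof}
Let $\bm x\in\cohes$, $\bm v\in S$, and
$Q=\bm v^\top L_\Graph\bm v\ge\lambda_2$. By Eq.~\eqref{eq:deg},
\begin{align*}
 0\le\edges a_{ij}(v_i+v_j)^2\le2\dmax-Q\,.
\end{align*}
In particular $\kappa$ is real. The Cauchy-Schwarz inequality gives
\begin{align*}
 \edges a_{ij}|v_i^2-v_j^2|\le\sqrt{Q(2\dmax-Q)}\le\kappa Q\,.
\end{align*}
Summing the identity~\eqref{eq:edge} with weights $a_{ij}$, and bounding
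$\cos\theta_{ij}$ and $\sin\theta_{ij}$ as before, we get
$-\bm v^\top Df(\bm x)\bm v\ge bQ\ge\lambda_2b$. The proof of
Theorem~\ref{thm:amu} then applies with $\lambda_2b$ in place of $c$.
\end{proof}

Since $(\lambda_2\kappa)^2=\dmax^2-(\dmax-\lambda_2)^2$, we always have
$\lambda_2b\ge c$. On a ring with unit weights, $\dmax=2$ and
$\lambda_2=4\sin^2(\pi/n)$. There the admissible bound on
$\tan\varphi\tan\gamma$ rises from $2\sin^2(\pi/n)$ to $\tan(\pi/n)$, i.e.,
from order $n^{-2}$ to order $n^{-1}$.

\subsection{At most uniqueness for increasing couplings}\label{app:mono}
When the couplings are increasing, Eq.~\eqref{eq:pot} can be combined with
the classical discrete maximum principle instead of Rolle's theorem.
Monotonicity of this kind also underlies Ermentrout's stability
criterion~\cite{Erm92} and uniqueness results for power
flows~\cite{Par19}.

\begin{proposition}[Increasing couplings]\label{prop:mono}
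Let $\Graph$ and $\Sigma$ be as in Sec.~\ref{sec:model}, and let
$0<\gamma<\pi$. Replace Eq.~\eqref{eq:ks} by
$f_i(\bm x)=\omega_i-\sum_ja_{ij}h_{ij}(x_i-x_j)$, where each $h_{ij}$ is
$2\pi$-periodic and strictly increasing on $[-\gamma,\gamma]$. Then any two
synchronous states $\bm x,\bm y\in\cell$ are equivalent.
\end{proposition}

\begin{proof}
Label the states so that $f(\bm x)-f(\bm y)=\nu\one$ with $\nu\le0$, and
take $\bm\alpha,\bm\beta,\bm v$ as in Eq.~\eqref{eq:pot}. Let $i$ be a
vertex where $\bm v$ is maximal. Then $\beta_{ij}\ge\alpha_{ij}$ for every
neighbor $j$, while
\begin{align*}
 \sum_{j:\,a_{ij}>0}a_{ij}
 \left[h_{ij}(\beta_{ij})-h_{ij}(\alpha_{ij})\right]=\nu\le0\,.
\end{align*}
Every term therefore vanishes, so $\bm v$ is also maximal at each neighbor
of $i$. By connectedness $\bm v$ is constant. Hence $\bm\alpha=\bm\beta$,
and the states are equivalent.
\end{proof}

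On graphs with cycles, Ref.~\cite[Cor.~6]{Del22} reaches this conclusion
under a smallness condition on the even part of the couplings, which its
authors conjectured to be conservative. Proposition~\ref{prop:mono} shows
that uniqueness needs no such condition. It does not address the
convergence of their iteration.

For the model~\eqref{eq:ks}, Proposition~\ref{prop:mono} applies whenever
$0<\gamma\le\pi/2-\varphi$. If $\Graph$ has two nonadjacent vertices $p$
and $q$, then Eq.~\eqref{eq:ray} with $\bm v=\bm e_p-\bm e_q$ gives
$\lambda_2\le\dmax$, so $\bar\gamma\le\pi/2-\varphi$. This is a second
proof of Theorem~\ref{thm:amu}, free of semicontraction, for every graph
that is not complete. On complete graphs $\bar\gamma$ can exceed
$\pi/2-\varphi$, and that range is covered by the proof in
Sec.~\ref{sec:amu}.

\end{document}
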